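# Constant-Time MST on Networks with Few Hubs: Relaying through the Periphery

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the complete graph, a minimum spanning tree (MST) can be computed in $O(1)$ rounds. We show that a near-linear number of the clique's links already guarantees this speed. In the CONGEST model with $O(\log n)$-bit messages, a randomized algorithm computes the MST in $O(1)$ rounds, with high probability, on every $n$-node network with $\Omega(\log^2 n)$ *hubs*, that is, nodes adjacent to all others. The rest of the network is arbitrary and need not be known. One hub suffices if its links carry $O(\log^3 n)$ bits per round. On the core-periphery networks of Avin, Borokhovich, Lotker and Peleg, with $n_{\mathcal C}$ core nodes, given communication schedules and $O(\log^3 n)$-bit messages, the algorithm takes $O(1+\log(n/n_{\mathcal C}))$ rounds. In all cases, each node consults the core twice and exchanges $O(\log^2 n)$ words with it.

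## 1. Introduction

A designer of a distributed system would like to obtain the speed of a fully connected network without paying for all of its links. The usual approach is to single out a small, well connected *core* and let it serve the remaining nodes, the *periphery*.

Consider the MST problem on three networks. On the *complete graph* it takes $O(1)$ rounds [14, 23], at the price of $\Theta(n^2)$ links. On the *star* it is trivial, since the center sees the entire input. The third network is a star whose leaves are joined by an *arbitrary* weighted graph. Its input may contain $\Theta(n^2)$ weights, while the center hears only one short message from each node per round. Moreover, a node cannot tell locally which of its edges matter. It is not clear whether this network behaves like the first two.

Avin, Borokhovich, Lotker and Peleg [3] studied such architectures axiomatically. They required a balanced boundary between core and periphery, a core that emulates a clique, and a fast convergecast from the periphery to the core. These axioms give constant time for ranking, median finding and other tasks with one input value per node. For MST, the one task in [3] whose input lies on the edges, they left a gap between $\Omega(1)$ and $O(\log^2 n)$. Balliu, Fraigniaud, Lotker and Olivetti [4] improved the upper bound to $O(\log n)$. Both algorithms go back and forth between the periphery and the core $\Theta(\log n)$ times.

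This raises the question of whether the narrow boundary of the core is itself an obstacle to constant time. We show that it is not, once each node can exchange $O(\log^2 n)$ words with the core. Two round trips then suffice, whatever the periphery looks like.

We use two operational axioms. The first says that the core acts as a collection of machines, each able to send and receive $S$ words in constant time. The second gives every node about $\log^2 n$ one-word channels to these machines. Our main result (Theorem 3) is that under these axioms, for $\Omega(\sqrt n)\le S\le n$, the MST can be computed in $O(1+\log(n/S))$ rounds with high probability. Table 1 lists the consequences.

| Network | Bits per message | Earlier bound | This paper |
|---|---|---|---|
| $\Omega(\log^2 n)$ hubs | $O(\log n)$ | $O(\log n)$ [21] | $O(1)$ |
| One hub | $O(\log^3 n)$ on hub links, $O(\log n)$ elsewhere | $O(\log n)$ [21] | $O(1)$ |
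| Core-periphery | $O(\log^3 n)$ | $O(\log n)$ [4] | $O(1+\log(n/n_{\mathcal C}))$ |
| Core-periphery with $\lceil\log n\rceil^2$-fold convergecast | $O(\log n)$ | $O(\log n)$ [4] | $O(1+\log(n/n_{\mathcal C}))$ |

*Table 1: Rounds for MST. The earlier bounds are deterministic and use $O(\log n)$-bit messages. The new bounds hold with high probability. The last two rows assume, as in [3], that the convergecast and clique emulation schedules are given.*

The first row is in the standard CONGEST model. It extends the constant-time result for cliques from $n$ hubs to $\log^2 n$ hubs. Thus adding $O(n\log^2 n)$ links to any network makes MST a constant-time problem.

The results have two limits. First, we do not obtain constant time for a single hub with $O(\log n)$-bit messages, and we do not improve on [4] under the original axioms with that message size. Second, for $n_{\mathcal C}\le n^{1-\varepsilon}$ our bound is $O(\log n)$. Theorem 2 shows that this is optimal for such cores if the one-cycle versus two-cycles conjecture holds.

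The algorithm sends a sample of the edges to the core, and discards every edge that is heaviest on a cycle formed with the sample. Few edges survive in total, but a single node may hold far more of them than its own channels can carry. It therefore asks its neighbors to relay them. This causes two difficulties.

* Overloaded nodes may share their neighbors. To control this, we add to the sample the edges leading to a common random set of *landmarks*. Nodes that share a landmark become connected in the sample, and so have few surviving edges between them all. We prove that a load bound at the landmarks forces enough spare capacity elsewhere, even though the loads depend on the landmarks.
* A node cannot tell which of its neighbors have that spare capacity. It sends coded pieces to random neighbors, and each neighbor forwards a short summary of what it received. The core then decodes the summaries in a suitable order.

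We now review earlier work. On the clique, MST was solved in $O(\log\log n)$ rounds [20], then in $O(\log\log\log n)$ [12] and $O(\log^* n)$ [8] rounds. Constant time was reached by Jurdziński and Nowicki [14], and deterministically by Nowicki [23]. Networks of diameter 2 admit an $O(\log n)$-round algorithm, while diameter 3 may force polynomial time [21]. Linear sketches [1] are a natural way to report to a hub. In dynamic streams with near-linear space, however, exact MST needs $\Omega(\log n/\log\log n)$ passes [2]. The work closest to ours is by Fischer, Horowitz and Oshman [7], who compute the MST in $O(\log\log(|E|/n))$ rounds with one near-linear machine and many small ones. Their machines are fully connected and can redistribute the edges freely, which our periphery cannot do.

Several ingredients are borrowed. Sampling and filtering is due to Karger, Klein and Tarjan [15], and was combined with labels [16] in [7]. Our sampling probabilities are a weight-ordered version of $k$-out sampling [13], and our landmarks resemble Cohen's least-element lists [6]. Decoding by repeated subtraction appears in [5, 10], and the coded pieces are Rabin's information dispersal [24]. The computation inside the core uses ideas from [14, 17, 18, 23]. The new part is the delivery of the surviving edges through the periphery, analyzed in Section 3.4.

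Section 2 states the axioms and gives networks that satisfy them. Section 3 presents the conditional lower bound, the algorithm and its analysis.

## 2. Axiomatic description of the core

### 2.1. Preliminaries

The network is a simple connected graph $G(V,E)$ with $n$ nodes and edge weights $w$. IDs and weights have $O(\log n)$ bits. Ties are broken by IDs, so we assume that the weights are distinct. Let $\ell=\lceil\log_2 n\rceil$. A *word* is a string of $O(\ell)$ bits.

Communication is synchronous. Unless stated otherwise, a link carries one word in each direction per round. Each node knows $n$ and the weights of its edges, and has private random bits. Local computation is free. At the end, every node must know which of its edges are in the MST. We assume that $n$ is sufficiently large. *With high probability* (w.h.p.) means with probability at least $1-n^{-a}$, for any prescribed constant $a$.

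For a weighted graph $H$, let $H_{<t}$ be the spanning subgraph formed by the edges of weight less than $t$. We use two standard properties of the minimum spanning forest (MSF): it contains the lightest edge of every cut, and it avoids the heaviest edge of every cycle.

A *$\mathcal{CP}$-network* [3] has a core $\mathcal C$ of $n_{\mathcal C}$ nodes with the following properties.

1. A core node with $d$ neighbors in $\mathcal C$ has $O(d+1)$ neighbors outside $\mathcal C$.
2. All pairs of core nodes can exchange a message in $O(1)$ rounds.
3. All other nodes can simultaneously deliver a message to $\mathcal C$ in $O(1)$ rounds.

These imply $n_{\mathcal C}=\Omega(\sqrt n)$ [3, Theorem 2]. As in [3], the schedules are given, and the convergecast uses fixed routes that can be run backwards. The convergecast is *$k$-fold* if the third property holds with $k$ messages per node.

### 2.2. The axioms

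A *core of capacity $S$*, where $S=\Omega(\sqrt n)$, is a numbered collection of machines, hosted by nodes of $G$, that satisfies two axioms.

* **$\mathcal A_R$. Routing.** Any exchange in which each machine sends and receives $O(S)$ words can be performed in $O(1)$ rounds.
* **$\mathcal A_X$. Access.** Every node has $\ell^2$ fixed channels. Each channel ends at a machine, and $O(S)$ channels end at each machine. In $O(1)$ rounds, all channels can carry a word in both directions.

A machine of capacity $S>n$ can play the role of $\lceil S/n\rceil$ machines of capacity $n$. We therefore assume $S\le n$ and write $\tau=n/S$. By Axiom $\mathcal A_X$, there are $\Omega(\tau\ell^2)$ machines.

Axiom $\mathcal A_R$ lets the core run the standard primitives of massively parallel computation.

**Fact 1** ([9, 11]; see also [7, Claims 1–3]). *Suppose that $O(n\ell^2)$ records of $O(1)$ words are stored on machines of capacity $S=\Omega(\sqrt n)$. In $O(1)$ exchanges, the machines can sort and number the records, compute the sum or minimum of the values under each key, and let every record fetch the value stored under a key of its choice.*

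### 2.3. Networks that satisfy the axioms

**Theorem 1.** *The following networks have a core of the stated capacity.*

1. *A network with $\Omega(\log^2 n)$ hubs: $S=n$.*
2. *A network with one hub whose links carry $\ell^2$ words per round: $S=n$.*
3. *A $\mathcal{CP}$-network whose links carry $\ell^2$ words per round: $S=\min\{n,\ell^2n_{\mathcal C}\}$.*
4. *A $\mathcal{CP}$-network with $\ell^2$-fold convergecast: $S=n_{\mathcal C}$.*

*The first two cases require no advance knowledge of the topology.*

*Proof.* (1) The hubs recognize themselves by their degree and announce their IDs. The $h=\Theta(\ell^2)$ smallest of them become the machines. Each link to a chosen hub carries $O(1)$ channels, which gives $\mathcal A_X$.

For $\mathcal A_R$, the hubs number all nodes in order of ID. They first publish the $h\times h$ matrix of message counts. Since $h^2\le n$, each entry can be sent to a different node, which forwards it to all hubs. The words to be routed form a bipartite multigraph of maximum degree $O(n)$. By König's theorem, it has a proper edge coloring with $O(n)$ colors, and all hubs compute the same one. A word of color $k$ travels through node $k \bmod n$. Every link then carries $O(1)$ words.

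(2) The hub is a single machine of capacity $n\ell^2$.

(3, 4) The core nodes are the machines. Stop every convergecast route at its first core node. A core node has $O(n_{\mathcal C})$ links to the periphery, so $O(n_{\mathcal C})$ routes end at it. Each route carries $\ell^2$ channels in case (3) and one channel in case (4). The channels of a core node end at the node itself. This gives $\mathcal A_X$.

Lenzen's routing theorem [19] states that on a $k$-node clique, any set of messages with at most $k$ per source and per destination can be delivered deterministically in $O(1)$ rounds. With clique emulation, this gives $\mathcal A_R$ in case (4). In case (3), first pack the words of each source-destination pair into messages of $\ell^2$ words, at most one of which is partly empty. Each core node then sends and receives $O(n_{\mathcal C})$ messages. ∎

## 3. MST on a network with a core

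### 3.1. Necessity of a large capacity

The *one-cycle versus two-cycles conjecture* (see [22]) concerns polynomially many fully connected machines. Each can send, receive and store $N^{\delta'}$ bits per round, for a fixed $\delta'<1$. The conjecture asserts that they need $\Omega(\log N)$ rounds to distinguish w.h.p. a cycle on $N$ nodes from two cycles on $N/2$ nodes. We use the version with unrestricted local computation.

**Theorem 2.** *Fix $1/2\le\delta<1$. If the conjecture holds, then no algorithm with polylogarithmic messages computes the MST w.h.p. in $o(\log n)$ rounds on all $\mathcal{CP}$-networks with $n_{\mathcal C}=\Theta(n^\delta)$.*

*Proof.* Use the given $N$-node graph as the periphery, with edges of weight 1. Add a clique of $k=\lceil N^\delta\rceil$ core nodes. Attach each periphery node to one core node, with at most $\lceil N/k\rceil\le k$ attached to each. All new edges have weight 2.

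This is a $\mathcal{CP}$-network. Its MST has $N-1$ edges of weight 1 if there is one cycle, and $N-2$ if there are two. Let one machine simulate each core node together with the nodes attached to it. The machine handles $O(k)$ messages per round, so its entire history fits in $N^{\delta'}$ bits for any fixed $\delta'\in(\delta,1)$. An $o(\log n)$-round MST algorithm would thus contradict the conjecture. ∎

### 3.2. Description of the Relay-MST algorithm

Let $\lambda$ be a power of two with $c\ell\le\lambda<2c\ell$, where $c$ is a sufficiently large constant. A *scale* is an integer $j$ with $\lambda<2^j\le n$. There are at most $\ell$ scales. For each of them, put $m_j=2^j/\lambda$.

The *rank* $r_u(e)$ of an edge $e$ at its endpoint $u$ is its position among the edges of $u$ in increasing order of weight, starting from 1. If $\deg(u)\ge 2^{j+1}$, define the *layer*
$$L_j(u)=\{x:\ 2^j\le r_u(\{u,x\})<2^{j+1}\}.$$
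It consists of $2^j$ neighbors of $u$. An edge $e$ *has scale $j$ at $u$* if $2^{j+1}\le r_u(e)<2^{j+2}$. In that case, all edges from $u$ to $L_j(u)$ are lighter than $e$.

The algorithm builds a spanning subgraph $H$ of $G$, called the *sample*. The *level* of a component $C$ of $H_{<t}$ is $\lfloor\log_2|C|\rfloor$. An edge $e$ of $G$ is *crossing* if its endpoints lie in different components of $H_{<w(e)}$. Its *owner* is then the endpoint whose component has the smaller level, with ties broken by ID. A crossing edge outside $H$ is *light*.

A *label* of $v$ is a table that gives, for every threshold $t$, the level and the name of the component of $v$ in $H_{<t}$. For each $t$, distinct components have distinct names.

**Algorithm Relay-MST**

1. **Choosing landmarks.** Each node joins the set $A_j$ of *landmarks* with probability $1/m_j$, independently for each scale $j$. It sends the outcomes to its neighbors.
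2. **Sampling.** Each node $u$ *picks* each of its edges $e$ independently with probability $\min\{1,4\lambda/r_u(e)\}$. It puts into $H$ the picked edges, together with its edges to $L_j(u)\cap A_j$ for each of its layers. It notifies the other endpoints.
3. **First consultation.** Each node sends these edges to the core. The core returns a label of $O(\ell^2)$ words to every node.
4. **Filtering.** The endpoints of each edge $e$ exchange their names and levels at threshold $w(e)$. Both now know whether $e$ is light and who owns it.
5. **Relaying.** For each $j$, each node $u$ takes the light edges that it owns and that have scale $j$ at $u$. It groups them into *packets* of exactly $\lambda$ edges, leaving fewer than $\lambda$ *loose* edges. It hands the packets to Procedure Deliver.
6. **Second consultation.** Each node sends the core its loose edges and its sketches from Procedure Deliver. The core recovers the packets and computes the MSF of $H$ together with the light edges. It reports every edge of the result to one endpoint, which informs the other.

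A light edge was not picked by its owner, so its rank there exceeds $4\lambda$. Hence it has a scale, and Step 5 covers every light edge.

### 3.3. The Deliver procedure

The procedure runs for all scales in parallel. For a packet $P$ of scale $j$ with owner $u$, write $L(P)=L_j(u)$.

**Choosing relays.** Node $u$ numbers its packets of scale $j$. By Claim 2 below, there are at most $m_j$ of them. It gives each $x\in L_j(u)$ an independent uniform number in $\{1,\dots,m_j\}$. The set $R(P)$ of *relays* of $P$ consists of the nodes that received the number of $P$. We will see that $|R(P)|\le2\lambda$ w.h.p.

**Sending shares.** The *record* of $P$ consists of its $\lambda$ weighted edges and the list $R(P)$. It has $O(\lambda\ell)$ bits. Node $u$ writes it as the coefficients of a polynomial $f_P$ of degree less than $\lambda/64$. The coefficients lie in a fixed prime field of size $n^{O(1)}$ that contains all IDs.

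Each relay $x\in R(P)$ receives a *share*, made of a unique name of $P$ and the value $f_P(\mathrm{ID}(x))$. A share is one word. Any $\lambda/64$ shares of $P$, with the IDs of their holders, determine its record. Since the record lists $R(P)$, they also determine all other shares of $P$ and their holders.

**Sketching.** Regard shares as distinct elements of a second fixed prime field, of size $n^{O(1)}$ and larger than $\lambda$. If $x$ receives the shares $z_1,\dots,z_k$ at scale $j$, its *sketch* for this scale is
$$\Big(k,\ \sum_i z_i,\ \sum_i z_i^2,\ \dots,\ \sum_i z_i^{\lambda}\Big),$$
where the count $k$ is kept as an integer. A known share can be subtracted from a sketch. If $k\le\lambda$, Newton's identities yield the polynomial $\prod_i(Z-z_i)$, and hence all the shares.

**Decoding.** The core repeats the following *decoding step*. It extracts the shares from every sketch whose count is at most $\lambda$. It recovers each packet for which it now has at least $\lambda/64$ shares. It then subtracts all shares of the recovered packets from the sketches of their relays.

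If any of the size bounds above is exceeded, the algorithm aborts.

### 3.4. Correctness of the Relay-MST algorithm

We begin with the landmarks. For a set $U$ of nodes that have a layer at scale $j$, let $L_j(U)=\bigcup_{u\in U}L_j(u)$. These sets depend only on the input.

**Claim 1.** *W.h.p., the following hold for every scale $j$.*

* *(a) Every layer $L_j(u)$ contains between $\lambda/2$ and $2\lambda$ nodes of $A_j$.*
* *(b) $|A_j|\le 2n/m_j$.*
* *(c) For every set $U$ as above,*
$$|A_j\cap L_j(U)|\le \frac{2|L_j(U)|}{m_j}+\frac{\lambda|U|}{16}.$$

*Proof.* The counts in (a) and (b) are binomial, with means $\lambda$ and $n/m_j\ge\lambda$. Both parts follow from the Chernoff bound and a union bound.

For (c), fix a nonempty $U$ and let $Y=|A_j\cap L_j(U)|$. Its mean is $\mu=|L_j(U)|/m_j$, and $\mathbb E[e^Y]\le e^{(e-1)\mu}\le e^{2\mu}$. By Markov's inequality, (c) fails for $U$ with probability at most $e^{-\lambda|U|/16}$. There are at most $n^k$ sets of size $k$. The total failure probability is thus at most $\ell\sum_{k\ge1}(ne^{-\lambda/16})^k$. ∎

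The next claim bounds the load around each landmark.

**Claim 2.** *W.h.p., for every scale $j$, each landmark $a\in A_j$ lies in $L(P)$ for at most $m_j$ packets $P$ of scale $j$. Moreover, each node owns at most $m_j$ packets of scale $j$, and there are at most $4n/\lambda$ such packets in total.*

*Proof.* Fix the landmarks and a node $a$. Reveal the picks of Step 2 edge by edge, in increasing order of weight. When an edge $e$ is reached, the graph $H_{<w(e)}$ is already determined. So we know whether $e$ is crossing and who owns it.

Call $e$ *critical* if it is crossing and its owner lies in the component of $a$ in $H_{<w(e)}$. For a critical edge, let $p_e$ be the probability that the owner picks it, and let $I_e$ be the indicator of this event.

If $I_e=1$, the component of $a$ merges with a component of at least the same level, so its level increases. Levels never decrease and never exceed $\ell$. Hence $\sum I_e\le\ell$, where sums and products range over the critical edges.

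Conditioned on the past, $\mathbb E[2^{-I_e}]=1-p_e/2\le \exp(-p_e/2)$. Therefore
$$\mathbb E\Big[\prod \exp(p_e/2)\,2^{-I_e}\Big]\le1.$$
The product is at least $2^{-\ell}\exp(\sum p_e/2)$, so Markov's inequality gives
$$\Pr\Big[\sum p_e>\lambda\Big]\le 2^{\ell}\exp(-\lambda/2).$$
Thus w.h.p. $\sum p_e\le\lambda$ for every node $a$.

Now let $a\in A_j$. Consider a light edge $e$ that has scale $j$ at its owner $u$, where $a\in L_j(u)$. The edge $\{u,a\}$ belongs to $H$ and is lighter than $e$. So $e$ is critical for $a$, and
$$p_e=\frac{4\lambda}{r_u(e)}>\frac{\lambda}{2^j}=\frac1{m_j}.$$
There are therefore at most $\lambda m_j$ such edges, and they fill at most $m_j$ packets.

By Claim 1(a), every layer contains a landmark, which gives the bound for each owner. Finally, count the pairs $(P,a)$ with $a\in A_j\cap L(P)$. By Claim 1(a,b), the number of packets is at most $m_j|A_j|/(\lambda/2)\le4n/\lambda$. ∎

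Claim 2 says nothing about nodes that are not landmarks, and these may lie in the layers of very many packets. We show that they can obstruct only a small part of any set of packets.

Let $Q$ be a set of packets of scale $j$. A node is *crowded for $Q$* if it lies in $L(P)$ for more than $16\ell m_j$ packets $P\in Q$. A packet $P\in Q$ is *blocked in $Q$* if fewer than $2^j/32$ nodes of $L(P)$ are uncrowded for $Q$.

**Claim 3.** *Assume the conclusions of Claims 1 and 2. In every set $Q$ of packets of one scale, at most $|Q|/\ell$ packets are blocked.*

*Proof.* Let $j$ be the scale and write $m=m_j$. Let $X$ be the set of crowded nodes and $Q'$ the set of blocked packets. Every layer has $2^j=\lambda m$ nodes, so
$$|X|\le\frac{|Q|\,\lambda m}{16\ell m}=\frac{\lambda|Q|}{16\ell}.\tag{1}$$

We build a set $U$ of owners greedily, maintaining $B=A_j\cap L_j(U)$. Start with $U=\emptyset$. As long as some $P\in Q'$ has at least $\lambda/4$ landmarks in $L(P)\setminus B$, add its owner to $U$. At the end,
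$$|B|\ge\lambda|U|/4.\tag{2}$$

By the stopping rule and Claim 1(a), each $P\in Q'$ has at least $\lambda/4$ landmarks in $L(P)\cap B$. By Claim 2, each landmark is counted for at most $m$ packets. Hence
$$\lambda|Q'|/4\le m|B|.\tag{3}$$

Every member of $U$ owns a blocked packet, so $|L_j(U)|\le|X|+|U|\lambda m/32$. Claim 1(c) holds for all sets, and in particular for $U$. Together with (2), it gives
$$|B|\le\frac{2|X|}{m}+\frac{\lambda|U|}{16}+\frac{\lambda|U|}{16}\le\frac{2|X|}{m}+\frac{|B|}{2}.$$
Thus $m|B|\le4|X|$. By (3) and (1), $|Q'|\le16|X|/\lambda\le|Q|/\ell$. ∎

**Claim 4.** *W.h.p., every packet has at most $2\lambda$ relays, and for every $i\ge0$, at most $4n/(\lambda\ell^{\,i})$ packets of each scale remain unrecovered after $i$ decoding steps. In particular, all packets are recovered.*

*Proof.* Fix the landmarks and the sample so that the conclusions of Claims 1 and 2 hold, and fix a scale $j$. Let $Q_0$ be the set of all its packets, and let $Q_{i+1}$ be the set of packets blocked in $Q_i$. By Claims 2 and 3, $|Q_i|\le4n/(\lambda\ell^{\,i})$, so $Q_\ell=\emptyset$. These sets do not depend on the choice of relays.

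Over that choice, the following statements hold simultaneously w.h.p.

* *Every packet has at most $2\lambda$ relays.* The number of relays is binomial with mean $\lambda$.
* *Every $P\in Q_i\setminus Q_{i+1}$ has at least $\lambda/64$ relays that are uncrowded for $Q_i$.* This number is binomial with mean at least $\lambda/32$.
* *Every node $x$ that is uncrowded for $Q_i$ is a relay of at most $\lambda$ packets of $Q_i$.* Each owner contributes at most one such packet, and different owners act independently. The mean is at most $16\ell m_j/m_j=16\ell\le\lambda/6$.

Indeed, each individual event fails with probability $\exp(-\Omega(\lambda))$ by the Chernoff bound, and there are polynomially many events over all scales.

We prove by induction that after $i$ steps all unrecovered packets lie in $Q_i$. This is clear for $i=0$. Suppose it holds for $i$. The sketches then contain exactly the shares of the unrecovered packets. So the sketch of every node uncrowded for $Q_i$ has count at most $\lambda$, and its shares are extracted in the next step. An unrecovered packet of $Q_i\setminus Q_{i+1}$ has at least $\lambda/64$ shares in these sketches, and is therefore recovered. ∎

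**Claim 5.** *W.h.p., the forest computed in Step 6 is the MST of $G$.*

*Proof.* By Claim 4, the core knows $H$ and all light edges. Any other edge $e$ has its endpoints connected in $H_{<w(e)}$. It is thus the heaviest edge of a cycle, and is not in the MST. ∎

### 3.5. Running time analysis of the Relay-MST algorithm

We first account for the communication outside the core.

**Claim 6.** *W.h.p., Steps 1, 2, 4 and 5 send $O(1)$ words over each link, and each node sends $O(\ell^2)$ words to the core in Steps 3 and 6.*

*Proof.* The landmark outcomes of a node take at most $\ell$ bits. Steps 2 and 4 send $O(1)$ words per edge. A neighbor of $u$ lies in at most one layer of $u$ and is given a single number there, so it receives at most one share from $u$.

The expected number of edges picked by a node is at most $\sum_{r\le n}4\lambda/r=O(\ell^2)$. By the Chernoff bound, the actual number is $O(\ell^2)$ w.h.p. At each scale, the node also has at most $2\lambda$ landmark edges, fewer than $\lambda$ loose edges, and a sketch of $\lambda+1$ words. ∎

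We turn to the work of the core. The next lemma follows Korhonen [18], Jurdziński and Nowicki [14], and Nowicki [23]. We include a proof for the parameters we need. Throughout, data is moved using Fact 1.

**Lemma 1.** *The core can compute the MSF of a multigraph with at most $S$ vertices and $O(n\ell^2)$ edges in $O(1+\log\tau)$ rounds, w.h.p.*

*Proof.* Keep only the lightest of any parallel edges. Let the number of edges be at most $Sd$, where $1\le d\le S$ and initially $d=O(\tau\ell^2)$.

*Reducing the density.* Split the vertices into $g=\lceil\sqrt d\,\rceil$ groups of size at most $\lceil S/g\rceil$. Sort the edges by the pair of groups they join. Cut them into at most $d+g^2$ chunks, each with at most $S$ edges and within a single pair. One machine replaces each chunk by its MSF. This preserves the MSF of the whole graph and leaves $O(S\sqrt d)$ edges. After $1+\lceil\log_2\tau\rceil$ repetitions, $d=O(\ell)$.

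*Reducing to connectivity.* Sort the edges by weight and cut them into $d$ consecutive blocks of at most $S$ edges. A machine can find the MSF edges of a block once it knows the components formed by all earlier blocks. We solve these $d$ connectivity instances in parallel. Their total size is $O(Sd^2)=O(n\ell^2)$.

*Connectivity.* In one instance, order the vertices by degree, breaking ties by ID. Every non-isolated vertex chooses its largest neighbor and marks the edge to it. Then every vertex that was not chosen by all its neighbors marks an edge to one neighbor that did not choose it.

Let $z$ be the largest vertex of a component of the marked graph. All neighbors of $z$ chose $z$, since otherwise two marked edges would lead from $z$ to a larger vertex. So the size of each component exceeds every degree in it.

Next, sample each edge $e=\{u,v\}$ independently with probability
$$q_e=1/\min\{\deg u,\deg v,d\}.$$
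Since $\sum q_e\le2S$, w.h.p. one machine can collect the marked and sampled edges and compute their components. It then collects all edges that join two of these components. It remains to show that w.h.p. there are at most $2S$ such edges.

Start from the marked graph and reveal the sample one edge at a time. Give each current component a potential equal to the smaller of $d$ and its maximum degree. Initially the total potential is at most $S$. Call an edge *useful* if it joins two different components when it is reached. Sampling a useful edge $e$ lowers the total potential by the smaller of the two potentials, which is at least $1/q_e$.

For a useful edge, let $Y_e=1/q_e$ if it is sampled and $Y_e=0$ otherwise. Then $\sum Y_e\le S$, while each $Y_e$ lies in $[0,d]$ and has conditional mean 1. By the Azuma–Hoeffding inequality, the probability of meeting $2S$ useful edges is at most $\exp(-S/d^2)$. Every edge that joins two final components was useful. Since $S=\Omega(\sqrt n)$ and $d=O(\ell)$, the lemma follows. ∎

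**Claim 7.** *Given a graph $H$ on $V$ with $O(n\ell^2)$ edges, the core can compute the following in $O(1+\log\tau)$ rounds, w.h.p.:*

* *(a) the MSF of $H$, with each edge assigned to one of its endpoints and $O(\ell)$ edges assigned to each node;*
* *(b) labels of $O(\ell^2)$ words for all nodes.*

*Proof.* (a) We run Borůvka's algorithm with star-shaped merges. Initially every node is a fragment and is its own *leader*. A fragment is *unfinished* if some edge of $H$ leaves it.

In a phase, each unfinished fragment selects its lightest outgoing edge and tosses a coin. A tails fragment whose edge leads to a heads fragment is absorbed by that fragment, which keeps its leader. In expectation a quarter of the unfinished fragments are absorbed. So with probability at least $1/7$, at least an eighth are. We try $O(\ell)$ independent sets of coins in parallel and use one that achieves this. A phase takes $O(1)$ rounds by Fact 1.

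After $O(1+\log\tau)$ phases, at most $S$ fragments are unfinished. Contract them, apply Lemma 1, and send the resulting forest to one machine. This forest contains every edge that could still be selected, so the machine performs the remaining phases locally. There are $O(\ell)$ phases in total.

The edges used for absorption form the MSF. Assign each to its endpoint in the absorbed fragment. A node then receives at most one edge per phase.

(b) Whenever a fragment with leader $a$ is absorbed through an edge $f$ by a fragment with leader $b$, create a pointer $a\to b$ of weight $w(f)$. The pointers form a rooted forest $T$ on $V$ of depth $O(\ell)$, a variant of King's Borůvka tree [17]. We show that $T_{<t}$ and $H_{<t}$ have the same components for every $t$.

The process maintains the following invariant: if an edge $f'$ leaves a fragment at the node $y$, then $y$ is joined to the fragment's leader by edges of $H$ lighter than $f'$. This holds initially. At an absorption through $f$, the invariant at the two ends of $f$ shows that $a$ and $b$ are joined by edges of weight at most $w(f)$. All other edges leaving the absorbed fragment are heavier than $f$, so the invariant is preserved.

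It follows that every component of $T_{<t}$ lies inside a component of $H_{<t}$. Also, $T$ and the MSF have the same number of edges of weight less than $t$. Hence $T_{<t}$ and $H_{<t}$ have equally many components, and the components coincide.

We name each component by its top node in $T$. A node finds this name by following its pointers as long as their weights are less than $t$. So it suffices to give it the list of its ancestors and pointer weights.

To compute these lists, copy the at most $S$ locally created pointers to $O(\ell)$ machines. The $k$th machine outputs the $k$th list entry of every leader involved in the local phases. Then go through the distributed phases in reverse order, letting every absorbed leader copy the list of its parent.

It remains to supply the levels. For each node $v$ and each ancestor $a$ of $v$, including $v$ itself, create a record with key $a$. Its value is the largest weight on the path from $v$ to $a$, or $-\infty$ if $v=a$. If $a$ is the top of a component of $T_{<t}$, the size of that component is the number of records of $a$ with value less than $t$. Its level is therefore determined by the values of ranks $1,2,4,\dots$ among these records. Each node is given these $O(\ell)$ values for each of its $O(\ell)$ ancestors. ∎

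**Claim 8.** *W.h.p., the core recovers all packets in $O(1+\log\tau)$ rounds.*

*Proof.* By Claims 2 and 4, there are at most $8n$ shares per scale. The sketches, and the power sums to be subtracted from them, thus occupy $O(n\ell^2)$ words in total. Each sketch and each record has $O(\ell)$ words and fits on one machine. A decoding step groups the extracted shares by packet and sums the corrections by sketch. This takes $O(1)$ rounds by Fact 1.

By Claim 4, after $i$ steps at most $8n/\ell^{\,i}$ sketches of each scale are nonempty. Together they occupy $O(n\ell^{2-i})$ words. For $i=2+\lceil\log_2\tau\rceil$ this is $O(S)$. One machine collects them and finishes the decoding locally. ∎

By Claims 2 and 6, the sample and the light edges together number $O(n\ell^2)$. So Claim 7 applies in both Step 3 and Step 6. Each consultation moves $O(\ell^2)$ words per node in each direction, which takes $O(1)$ rounds by Axiom $\mathcal A_X$. Combining Claims 5–8 gives the main result.

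**Theorem 3.** *Let $G$ have a core of capacity $S$, where $\Omega(\sqrt n)\le S\le n$. Then w.h.p. Algorithm Relay-MST computes the MST of $G$ in $O(1+\log(n/S))$ rounds. Each node consults the core twice and exchanges $O(\log^2 n)$ words with it. Apart from the communication provided by the two axioms, each link carries $O(\log n)$ bits in total.*

Theorems 1 and 3 now yield the bounds of Table 1.

**Corollary 1.** *In the CONGEST model with $O(\log n)$-bit messages, the MST of any network with $\Omega(\log^2 n)$ hubs can be computed in $O(1)$ rounds, w.h.p. The same holds with a single hub whose links carry $O(\log^3 n)$ bits per round.*

**Corollary 2.** *On a $\mathcal{CP}$-network with given schedules, the MST can be computed in $O(1+\log(n/n_{\mathcal C}))$ rounds, w.h.p., using $O(\log^3 n)$-bit messages. If the convergecast is $\lceil\log_2 n\rceil^2$-fold, then $O(\log n)$-bit messages suffice.*
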